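# The Approximation Threshold of Competitive Facility Location with M/M/1/K Queues Is 1/2 up to O(2^−K)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm spends a budget on the locations and service rates of M/M/1/K facilities, in order to serve as many users as possible. Users split between the firm and an incumbent according to a logit equilibrium based on travel, waiting and balking. We determine the approximability of this bilevel model of Dan and Marcotte up to a term exponentially small in K. For every fixed K ≥ 2 and ε > 0, a randomized algorithm respects the budget and attains a fraction γ_K − ε of the optimal throughput OPT, where γ_K ≥ max{2/9, 1/2 − 2^(2−K)}. Its running time is polynomial in the input length and in log(2 + 1/OPT). Attaining 1/2 + ε is NP-hard. For infinite buffers and an incumbent able to serve all demand, the threshold is exactly 1/2 unless NP ⊆ BPP. With finite buffers and prescribed service rates, by contrast, every constant ratio is NP-hard.

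**Keywords:** Competitive location, queueing, user equilibrium, approximation algorithms, hardness of approximation.

## 1 Introduction

### 1.1 Contribution of this paper

[Dan and Marcotte, 2019] combine competition, user choice, balking and endogenous service rates in one location model, and offer two ways to solve it. The first, a mixed integer approximation, does not scale, and its error is bounded only when there is no balking. The second, a surrogate heuristic, is fast, but they show that its basic version can be arbitrarily bad. How much of the optimum can be guaranteed in polynomial time? We show that the answer is essentially one half.

- **An algorithm** (Theorem 1). For logit users and fixed buffer size K ≥ 2, a randomized algorithm attains the ratio γ_K − ε. For K = 10, the value used by Dan and Marcotte, γ_K exceeds 0.498. For K = ∞ it equals 1/2, provided the incumbent can serve all demand.
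- **A matching barrier** (Theorem 2). For every K ≥ 2, including K = ∞, the ratio 1/2 + ε is NP-hard, even with only two distinct travel times.
- **The role of service rates** (Theorem 3). If K is finite and rates are prescribed, throughput is NP-hard to approximate within a factor n^(1/2−ε), where n is the number of candidate sites. Letting the firm choose its rates is thus what makes the problem approximable.

For finite K, a gap of at most 2^(2−K) remains between the first two results. The algorithm is of theoretical interest, as the degree of its running time depends on K and ε.

Section 2 presents the model and its properties, Section 3 the algorithm, and Section 4 the hardness results. Section 5 lists open questions. Proofs are in the appendix.

### 1.2 Literature review

Without congestion, locating a given number of facilities against logit demand is the maximum capture problem of [Benati and Hansen, 2002]. Its objective is monotone and submodular, so the greedy algorithm attains 1 − 1/e, even for more general choice models [Dam et al., 2022]. Theorem 2 shows that this ratio is out of reach once there are queues.

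Queues enter the competitive logit model in [Marianov et al., 2008], where service rates are fixed, arrivals are maximized, and the solution method is a metaheuristic. [Dan and Marcotte, 2019] maximize throughput with variable rates, and [Dan et al., 2021] develop an exact framework for mixed integer programs with equilibrium constraints. We know of no earlier constant-ratio algorithm or inapproximability bound for the model. The guarantees for continuous network design [Marcotte, 1986, Gairing et al., 2017] concern a different objective, total delay plus investment.

Several of our tools are borrowed. The factor 2 for competing facilities goes back to [Vetta, 2002], and appears with congestion-averse clients in [Krogmann et al., 2021]. That such bounds extend to no-regret play is due to [Blum et al., 2008] and [Roughgarden, 2015]. Section 3.1 applies this idea, with the gradient method of [Zinkevich, 2003] and the customary enumeration of expensive items. Arguments close to that of Proposition 1 appear in [Krogmann et al., 2023] and [Bhattacharya and Makiranta, 2026]. Theorem 2 builds on the covering reduction of [Feige, 1998] and groups vertices into tuples, as in [Moshkovitz, 2014]. Theorem 3 resembles the reduction of [Aouad et al., 2018] for assortments.

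These tools do not control throughput. Because of balking, an overloaded facility has bounded disutility, so it can draw users from the firm's other facilities and then turn them away. Throughput is therefore not even monotone. The new ingredients are a splitting of service rates (Propositions 2 and 3), a procedure that turns arrivals into throughput (Proposition 6), and the use of the incumbent's queues in Theorem 2.

## 2 The model

### 2.1 Preliminaries

Node $i\in I$ has demand $d_i>0$ and travel time $t_{ij}$ to site $j\in J=J_1\cup J_c$. The leader has $n=|J_1|$ candidate sites. The competitor's facilities $J_c\neq\emptyset$ have given service rates.

At a facility with arrival rate (or *load*) $\lambda$, service rate $\mu$ and $\rho=\lambda/\mu$, the balking probability and waiting time are

$$p(\rho)=\frac{\rho^K}{\sum_{m=0}^{K}\rho^m},\qquad w(\lambda,\mu)=\frac{W(\rho)}{\mu},\qquad W(\rho)=\frac{\sum_{m=0}^{K-1}(m+1)\rho^m}{\sum_{m=0}^{K-1}\rho^m}.$$

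For $K=\infty$ we set $p=0$ and $w=1/(\mu-\lambda)$, with $w=\infty$ if $\lambda\ge\mu$. The *delay* and the *throughput* are

$$\delta(\lambda,\mu)=\alpha w(\lambda,\mu)+\beta p(\rho),\qquad \tau(\lambda,\mu)=\lambda(1-p(\rho)).$$

Given delay functions $\delta_j$, with $\delta_j\equiv\infty$ at closed sites, the user equilibrium satisfies

$$x_{ij}=d_i\frac{e^{-\theta(t_{ij}+q_j)}}{\sum_{l\in J}e^{-\theta(t_{il}+q_l)}},\qquad \lambda_j=\sum_i x_{ij},\qquad q_j=\delta_j(\lambda_j).\tag{1}$$

A *design* is a vector $\mu\in\mathbb R_+^{J_1}$, where $\mu_j=0$ means that site $j$ is closed. We scale money so that a unit of service rate costs 1. With fixed cost $c_f$, the design costs $c(\mu)=\sum_{j:\mu_j>0}(c_f+\mu_j)$. The problem of Dan and Marcotte is

$$\text{(P)}\qquad \mathrm{OPT}=\max\Big\{\sum_{j\in J_1}\tau(\lambda_j,\mu_j)\ :\ c(\mu)\le B,\ \text{(1) holds with }\delta_j=\delta(\cdot,\mu_j)\Big\}.$$

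**Assumption 1.** The data are rational, $0<\theta<\infty$, $\alpha>0$, $\beta\ge0$ and $B>c_f\ge 0$. If $K=\infty$, the competitor's total service rate exceeds total demand.

For continuous nondecreasing delays, the equilibrium is the unique minimizer of

$$\sum_{i,j}\Big[\frac1\theta x_{ij}\ln x_{ij}+t_{ij}x_{ij}\Big]+\sum_j\int_0^{\lambda_j}\delta_j(s)\,ds\tag{2}$$

over assignments of demand to open facilities [Fisk, 1980]. This function is strongly convex, so the ellipsoid method computes loads in time polynomial in the input length and the number of digits required.

### 2.2 A nominal model

A service rate does two things: it attracts users by keeping the wait short, and it serves those who come. For $K=\infty$, the classical identity $\mu=1/w+\lambda$ separates these roles. To separate them for finite buffers, let

$$\sigma=\frac{K-1}{K+1},\qquad r=\min\Big\{1,\frac1{2\sigma}\Big\},\qquad \gamma_K=\sigma r\,(1-p(r)),$$

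with $\sigma=1$ for $K=\infty$. Note that $1/2\le r\le1$ and $\sigma r\le1/2$.

In a *nominal design* $a\in\mathbb R_+^{J_1}$, the leader pays only for a *reserve* $a_j$ at each open site, at total cost $c(a)$. A further *floating capacity* of $1/r$ per arrival will be paid for later. An open site has delay function $D(\cdot,a_j)$, where

$$D(\lambda,a)=\frac{\alpha}{a}+\beta\,p\Big(\frac{\lambda}{a+\lambda/r}\Big).$$

This function is nondecreasing in $\lambda$ and decreasing in $a$. The competitor keeps its true delays. We write $\hat\lambda_j(a)$ for the resulting equilibrium loads, and $A(a)=\sum_{j\in J_1}\hat\lambda_j(a)$.

### 2.3 Properties of the model

**Proposition 1.** *Let $(\lambda,q)$ and $(\lambda',q')$ be equilibria for nondecreasing delay functions $(\delta_j)$ and $(\delta'_j)$. Suppose that, for each $j$, the inequality $\delta'_j(s)\le\delta_j(s)$ holds at $s=\lambda_j$ or at $s=\lambda'_j$. Then $q'\le q$, and $\lambda'_j\le\lambda_j$ whenever $\delta'_j=\delta_j$.*

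If the competitor's delay functions are unchanged, the leader's total load therefore does not decrease. In particular, both the true and the nominal model have the *substitution property*: opening or enlarging one of the leader's sites weakly lowers every other load, and weakly raises both its own load and the leader's total.

**Proposition 2.** *Let $K\ge2$.*

*(a) If $\mu\ge a+\lambda/r$, then $\delta(\lambda,\mu)\le D(\lambda,a)$.*

*(b) If $\lambda\ge s$ and $\mu\ge s/r$, then $\tau(\lambda,\mu)\ge(1-p(r))s$.*

*(c) If $w(\lambda,\mu)$ is finite and $a=1/w(\lambda,\mu)$, then $D(\lambda,a)\le\delta(\lambda,\mu)$ and $a\le\mu-\sigma\tau(\lambda,\mu)$.*

By part (c), passing to the nominal model frees some of the budget. This saving will pay for the floating capacity.

**Proposition 3.** *Some nominal design $a^*$ satisfies $c(a^*)\le B-\sigma\,\mathrm{OPT}$ and $A(a^*)\ge\mathrm{OPT}$.*

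The next inequality takes the place of submodularity. Here $a_{-j}$ is $a$ with site $j$ closed, and $(\ell,a_{-j})$ is $a$ with $a_j$ replaced by $\ell$.

**Proposition 4.** *For all nominal designs $a$ and $b$,*

$$A(b)\le A(a)+\sum_{j:\,b_j>a_j}\hat\lambda_j(b_j,a_{-j}).$$

## 3 Algorithms

**Theorem 1.** *Fix $K\in\{2,3,\dots\}\cup\{\infty\}$ and $\varepsilon>0$. Under Assumption 1, a randomized algorithm returns a design of cost at most $B$ whose throughput is at least $(\gamma_K-\varepsilon)\mathrm{OPT}$ with probability at least $3/4$. Its running time is polynomial in the input length and in $\log(2+1/\mathrm{OPT})$. Moreover, $\gamma_\infty=1/2$ and $\gamma_K\ge\max\{2/9,\ 1/2-2^{2-K}\}$.*

The term $\log(2+1/\mathrm{OPT})$ matters only when the optimum is too small to be written with polynomially many digits.

| $K$ | 2 | 3 | 4 | 5 | 6 | 10 | ∞ |
|---|---|---|---|---|---|---|---|
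| $\gamma_K$ | 2/9 | 3/8 | 0.432 | 0.463 | 0.480 | 0.498 | 1/2 |

Table 1: Guaranteed ratios, rounded down.

Throughout this section, $1/\varepsilon$ is an integer, $\varepsilon\le1/10$, and $\eta=\varepsilon^3/8$.

### 3.1 Choosing sites and reserves

The first phase works in the nominal model, with a budget $C>c_f$. It rewards each potential facility for the load it would attract on entry, even if that load comes from the leader's other facilities. Let $\xi=\varepsilon\eta^2/16$ and $M=4n/(\varepsilon\eta)$. A *level* is a positive multiple of $C/M$.

1. Evaluate each single-site design of cost $C$. Let $U$ be the largest load found.
2. Enumerate the designs $g$ with at most $1/\xi$ open sites, whose reserves are levels, and with $c(g)\le(1-3\eta/4)C$. For each $g$, an *option* is a pair $(j,\ell)$ with $g_j=0$, $\ell$ a level, and $c_f+\ell\le\xi C$. Let
$$X=\Big\{z\ge0:\ \sum_{(j,\ell)}(c_f+\ell)z_{j\ell}\le(1-3\eta/4)C-c(g)\Big\}.$$
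Starting from $z^1=0$, repeat the following for $t=1,\dots,T=nM^3/\varepsilon^2$.
   - Draw each option independently with probability $z^t_{j\ell}/(1+z^t_{j\ell})$. Obtain $a^t$ by adding to $g$ the highest level drawn at each site.
   - Set $v^t_{j\ell}=\hat\lambda_j(\ell,a^t_{-j})$ if $\ell>a^t_j$ and $c(a^t_{-j})\le(1-\eta/2)C$. Otherwise set $v^t_{j\ell}=0$.
   - Let $z^{t+1}$ be the Euclidean projection of $z^t+\frac{\varepsilon}{nMU}v^t$ on $X$.
3. Call $a^t$ *admissible* if $c(a^t)\le(1-\eta/4)C$. Among the designs of step 1 and all admissible $a^t$, return one that maximizes $A$.

**Proposition 5.** *Let $A^*=\sup\{A(b):c(b)\le C\}$. With probability at least $\varepsilon$, the returned design satisfies $A(a)\ge(1/2-3\varepsilon)A^*$.*

### 3.2 Allocating the floating capacity

The second phase receives a nominal design $a$ and a target $0<Z\le A(a)$. If $K=\infty$, it returns $\mu_j=a_j+\hat\lambda_j(a)Z/A(a)$. If $K$ is finite and only site $j$ is open, it returns $\mu_j=a_j+Z/r$.

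In the remaining case, distributing capacity according to nominal loads is not enough: an enlarged facility attracts more users and may be overloaded again. We let capacity follow the true loads, with a lag that prevents cycling.

Let $N=3n/\varepsilon$ and $h=Z/N$. Sites with $a_j\ge8Z/\eta$ receive the rate $a_j+Z/r$ permanently. The other open sites form a set $S$. Each $j\in S$ has a counter $k_j$, initially 3, and rate $\mu_j(k_j)=a_j+k_jh/r$. Repeatedly compute the true equilibrium and apply the first rule that fits.

1. If some $j\in J_1$ has $\lambda_j\ge Z$, return the design that opens only $j$, with rate $a_j+Z/r$.
2. If some $j\in S$ has $\lambda_j<(k_j-3)h$, decrease that counter by one.
3. If $\sum_{j\in S}k_j<N$ and some $j\in S$ has $\lambda_j>k_jh$, increase that counter by one.
4. Return the current design.

**Proposition 6.** *For fixed $K\ge 2$ and $\varepsilon$, the second phase stops after a number of steps polynomial in $n$. Its output has throughput at least $(1-\varepsilon)(1-p(r))Z$ and cost at most $(1+\eta/4)c(a)+Z/r$. If $a$ has one open site, the cost is at most $c(a)+Z/r$.*

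### 3.3 The complete algorithm

Let $V_1$ be the best throughput obtained by spending the whole budget on one site. For each $V=V_1(1+\varepsilon)^m\le nV_1$, $m=0,1,\dots$, set

$$C=B-\sigma V,\qquad Z=(1-6\varepsilon)\sigma rV.$$

If $C>c_f$, run the first phase $2/\varepsilon$ times and keep the best design $a$. If $A(a)\ge Z$, run the second phase. Return the true design of largest throughput found, including the one that attains $V_1$.

## 4 Hardness results

**Theorem 2.** *Fix $K\in\{2,3,\dots\}\cup\{\infty\}$, rational $\alpha>0$ and $\beta\ge0$, and $\varepsilon>0$. It is NP-hard to approximate (P) with ratio $1/2+\varepsilon$, even under Assumption 1 and with all travel times in $\{t_0,2t_0\}$ for some $t_0$.*

The market in the proof consists of many districts, each with a congested incumbent. In every district, a fraction $\omega$ of the users overflows to the leader, wherever its facilities are. Covering a fraction $\omega$ of a district with nearby facilities gains almost nothing, because it shortens the incumbent's queue and stops the overflow. A good design concentrates its coverage on a fraction $\omega$ of the districts and keeps the overflow from the others, for a share of nearly $2\omega$. It is NP-hard to tell whether coverage can be concentrated.

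**Theorem 3.** *Fix a finite $K\ge2$, rational $\alpha>0$ and $\beta\ge0$, and $\varepsilon>0$. If every open facility must have service rate 1, maximizing throughput is NP-hard to approximate within a factor $n^{1/2-\varepsilon}$, even without a budget.*

These instances have the substitution property. That property alone therefore cannot yield Theorem 1 for finite buffers.

## 5 Conclusion and extensions

Under Assumption 1, and unless NP ⊆ BPP, the best ratio attainable for (P) is $1/2$ for infinite buffers and lies in $[\gamma_K,1/2]$ for finite $K\ge2$. We do not know whether it equals $1/2$ for finite $K$. The pure loss system $K=1$ and the Wardrop limit $\theta=\infty$ are not treated here. It would also be useful to have a deterministic algorithm, and to know whether planar geography or a small number of competing facilities allows a ratio above $1/2$.

## References

[Aouad et al., 2018] Aouad, A., Farias, V., Levi, R., and Segev, D. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6).

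[Benati and Hansen, 2002] Benati, S. and Hansen, P. The maximum capture problem with random utilities: Problem formulation and algorithms. *European Journal of Operational Research*, 143(3).

[Bhattacharya and Makiranta, 2026] Bhattacharya, D. and Makiranta, M. Discrete choice under congestion: Equilibrium and welfare. arXiv:2611.07787.

[Blum et al., 2008] Blum, A., Hajiaghayi, M., Ligett, K., and Roth, A. Regret minimization and the price of total anarchy. *STOC*.

[Dam et al., 2022] Dam, T. T., Ta, T. A., and Mai, T. Submodularity and local search approaches for maximum capture problems under generalized extreme value models. *European Journal of Operational Research*, 300(3).

[Dan et al., 2021] Dan, T., Lodi, A., and Marcotte, P. An exact algorithmic framework for a class of mixed-integer programs with equilibrium constraints. *SIAM Journal on Optimization*, 31(1).

[Dan and Marcotte, 2019] Dan, T. and Marcotte, P. Competitive facility location with selfish users and queues. *Operations Research*, 67(2). We follow the report version, CIRRELT-2017-46.

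[Feige, 1998] Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

[Fisk, 1980] Fisk, C. Some developments in equilibrium traffic assignment. *Transportation Research B*, 14(3).

[Gairing et al., 2017] Gairing, M., Harks, T., and Klimm, M. Complexity and approximation of the continuous network design problem. *SIAM Journal on Optimization*, 27(3).

[Krogmann et al., 2021] Krogmann, S., Lenzner, P., Molitor, L., and Skopalik, A. Two-stage facility location games with strategic clients and facilities. *IJCAI*; arXiv:2105.01425.

[Krogmann et al., 2023] Krogmann, S., Lenzner, P., and Skopalik, A. Strategic facility location with clients that minimize total waiting time. *AAAI*; arXiv:2211.14016.

[Marcotte, 1986] Marcotte, P. Network design problem with congestion effects: A case of bilevel programming. *Mathematical Programming*, 34(2).

[Marianov et al., 2008] Marianov, V., Ríos, M., and Icaza, M. J. Facility location for market capture when users rank facilities by shorter travel and waiting times. *European Journal of Operational Research*, 191(1).

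[Moshkovitz, 2014] Moshkovitz, D. Parallel repetition from fortification. *FOCS*.

[Raz, 1998] Raz, R. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3).

[Roughgarden, 2015] Roughgarden, T. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5).

[Vetta, 2002] Vetta, A. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*.

[Zinkevich, 2003] Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

[Zuckerman, 2007] Zuckerman, D. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3.

## A Proofs of Propositions 1–4

We first record some facts for finite $K\ge2$. Since $1/p(\rho)=\sum_{m=0}^K\rho^{-m}$, the function $p$ is increasing. The two expressions

$$\tau=\lambda(1-p(\rho))=\mu\Big(1-1\Big/\sum_{m=0}^K\rho^m\Big)$$

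show that $\tau$ is nondecreasing in both arguments and at most $\min\{\lambda,\mu\}$.

Next, $W(\rho)$ is the mean of the law on $\{1,\dots,K\}$ with weights $\rho^{m-1}$, and $\rho W'(\rho)$ is its variance. So $W$ is strictly increasing, $1\le W\le K$, and $W(1)=(K+1)/2$. Hence $\delta$ is strictly increasing in $\lambda$ and decreasing in $\mu$. For $\rho<1$ the law is a truncated geometric one, so $W\le1/(1-\rho)$. Consequently

$$1/w(\lambda,\mu)\ge\mu-\lambda.\tag{3}$$

This is trivial for $\lambda\ge\mu$, and it also holds for $K=\infty$.

**Proof of Proposition 1.** Let $J^+=\{j:q'_j>q_j\}$. For $j\in J^+$, the hypothesis gives

$$\delta'_j(\lambda'_j)>q_j\ge\delta'_j(\lambda_j)\quad\text{or}\quad\delta_j(\lambda'_j)\ge q'_j>\delta_j(\lambda_j).$$

Either way, $\lambda'_j>\lambda_j$. But in (1), passing from $q$ to $q'$ lowers the weights in $J^+$ and lowers no other weight. The total load of $J^+$ thus cannot rise, and $J^+$ must be empty.

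Now let $\delta'_j=\delta_j$. If $q'_j<q_j$, then $\lambda'_j<\lambda_j$ by monotonicity. If $q'_j=q_j$, the weight of $j$ is unchanged and no weight falls, so $\lambda'_j\le\lambda_j$. □

**Proof of Proposition 2.** (a) Since $r\le1$, inequality (3) gives $w\le1/a$. Also $\lambda/\mu\le\lambda/(a+\lambda/r)$.

(b) We have $\tau(\lambda,\mu)\ge\tau(s,\mu)=s(1-p(s/\mu))\ge s(1-p(r))$.

(c) By (3), $a+\lambda/r\ge\mu$. So the balking term of $D$ is at most that of $\delta$, and the waiting terms agree.

The second claim is an equality for $K=\infty$. For finite $K$, we have $\mu-a=\mu(1-1/W)$. If $\rho\ge1$, then $1-1/W\ge1-2/(K+1)=\sigma$. If $\rho\le1$, then

$$1-\frac1W=\rho\Big(1-\frac{K\rho^{K-1}}{\sum_{m=0}^{K-1}(m+1)\rho^m}\Big)\ge\rho\Big(1-\frac2{K+1}\Big)=\sigma\rho.$$

Thus $\mu-a\ge\sigma\min\{\lambda,\mu\}\ge\sigma\tau$. □

**Proof of Proposition 3.** Take an optimal design $\mu^*$ with loads $\lambda^*$, and put $a^*_j=1/w(\lambda^*_j,\mu^*_j)$ at its open sites. Proposition 2(c) gives the cost bound. It also shows that nominal delays are at most true delays at the loads $\lambda^*$. By Proposition 1, $A(a^*)\ge\sum_{j\in J_1}\lambda^*_j\ge\mathrm{OPT}$. □

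**Proof of Proposition 4.** Let $e$ be the componentwise maximum of $a$ and $b$. By substitution, $A(b)\le A(e)$. If $b_j\le a_j$, then $\hat\lambda_j(e)\le\hat\lambda_j(a)$. Otherwise $\hat\lambda_j(e)\le\hat\lambda_j(b_j,a_{-j})$. Sum over $j\in J_1$. □

## B Proofs of Propositions 5 and 6 and Theorem 1

**Proof of Proposition 5.** Let $\Phi$ be the expected value of $A$ at the output. We show that $\Phi\ge(1/2-2\varepsilon)A(b)$ for every $b$ with $c(b)\le C$. Then $\Phi\ge(1/2-2\varepsilon)A^*$, and the claim follows because the output value never exceeds $A^*$. Since $\Phi\ge U$, we may assume $U<A(b)/2$.

*Step 1: making room in the budget.* Call an open site of $b$ *heavy* if $c_f+b_j>\eta C$, and *light* otherwise. We find $y\in\{1,1/\varepsilon\}$ and a design $b'$, obtained from $b$ by closing sites, such that

$$c(b'_{\rm heavy})+y\,c(b'_{\rm light})\le(1-\eta)C,\qquad \frac{y}{1+y}A(b')\ge\frac{1-\varepsilon}{2}A(b).\tag{4}$$

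By substitution, closing sites lowers $A$ by at most their total load. Suppose the cost can be brought to at most $(1-\eta)C$ by closing a possibly empty set of load at most $\varepsilon A(b)$. Then close that set and take $y=1$.

Otherwise $c(b)>(1-\eta)C$, and every set of cost at least $\eta C$ has load above $\varepsilon A(b)$. There are at most $1/\varepsilon-1$ disjoint sets of this kind. So there are fewer than $1/\varepsilon$ heavy sites. Grouping the light sites greedily into sets of cost in $[\eta C,2\eta C)$ shows that they cost less than $2\eta C/\varepsilon=\varepsilon^2C/4$ in total.

The heavy sites thus cost at least $3C/4$, and one of them costs at least $3\varepsilon C/4$. Close it and take $y=1/\varepsilon$. The weighted cost in (4) is at most $C-3\varepsilon C/4+\varepsilon C/4\le(1-\eta)C$. The closed site had load at most $U<A(b)/2$, so (4) holds.

*Step 2: rounding.* Round the reserves of $b'$ up to levels, obtaining $b''$ with $A(b'')\ge A(b')$. The weighted cost in (4) grows by at most $ynC/M\le\eta C/4$. Let $g$ be the part of $b''$ on sites that cost more than $\xi C$. The other open sites of $b''$ form a set $P$ of light sites.

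Then $g$ is enumerated by the algorithm. The vector $z^*$ equal to $y$ on the options $(j,b''_j)$, $j\in P$, and to 0 elsewhere, belongs to $X$. We consider the run for this $g$.

*Step 3: regret.* We have $\|z^*\|\le M$. There are at most $nM$ options, and each reward lies in $[0,U]$ by substitution. With $s=\varepsilon/(nMU)$, projection gives

$$\|z^{t+1}-z^*\|^2\le\|z^t-z^*\|^2-2s\langle v^t,z^*-z^t\rangle+s^2nMU^2.$$

Summing over $t$,

$$\sum_{t}\langle v^t,z^*-z^t\rangle\le\frac{M^2}{2s}+\frac{sTnMU^2}{2}=\varepsilon UT.\tag{5}$$

*Step 4: the algorithm's reward.* Condition on $z^t$. The sampling rule gives $z^t_{j\ell}\Pr[a^t_j<\ell]=\Pr[a^t_j=\ell]$, and $a^t_j$ is independent of $a^t_{-j}$. Therefore

$$\mathbb E\langle v^t,z^t\rangle=\mathbb E\sum_{j:\,g_j=0}\hat\lambda_j(a^t)\,\mathbf 1\big[c(a^t_{-j})\le(1-\eta/2)C\big]\le\Phi.$$

The inequality holds because each site in the sum costs at most $\xi C\le\eta C/4$. A nonzero term thus forces $a^t$ to be admissible.

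*Step 5: the reward of $z^*$.* Given $z^t$, the cost of $g$ plus that of the drawn options has mean at most $(1-3\eta/4)C$ and variance at most $\xi C^2$. By Chebyshev's inequality, $c(a^t)\le(1-\eta/2)C$ with probability at least $1-16\xi/\eta^2=1-\varepsilon$.

On this event $a^t$ is admissible. Every $j$ with $b''_j>a^t_j$ lies in $P$, so Proposition 4 gives $\langle v^t,z^*\rangle\ge y(A(b'')-A(a^t))$. Since rewards are nonnegative,

$$\mathbb E\langle v^t,z^*\rangle\ge y\big((1-\varepsilon)A(b'')-\Phi\big).$$

With (5) and Step 4, this yields $(1+y)\Phi\ge y(1-\varepsilon)A(b'')-\varepsilon U$. By (4),

$$\Phi\ge\tfrac12(1-\varepsilon)^2A(b)-\varepsilon U\ge(\tfrac12-2\varepsilon)A(b).\qquad\square$$

**Proof of Proposition 6.** *Infinite buffers.* Put $s_j=\hat\lambda_j(a)Z/A(a)\le\hat\lambda_j(a)$. At load $\hat\lambda_j(a)$, the true delay with rate $a_j+s_j$ is at least the nominal delay $\alpha/a_j$. By Proposition 1, the true equilibrium delay is also at least $\alpha/a_j$, which means that $\lambda_j\ge s_j$. The throughput is at least $Z$, and the cost is $c(a)+Z$.

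*Finite buffers, one site.* If the true load were below $Z$, Propositions 2(a) and 1 would show that it is at least $A(a)\ge Z$. So it is at least $Z$, and Proposition 2(b) applies.

*Finite buffers, several sites: cost and throughput.* The rules preserve $k_j\ge3$ and $\sum_Sk_j\le N$. The sites of $S$ thus share at most $Z/r$ of extra capacity. Each other open site receives $Z/r\le\eta a_j/4$. This proves the cost bound.

There are three ways to stop.

- Under rule 1, site $j$ is weakly enlarged and the others are closed. Its load stays at least $Z$, and Proposition 2(b) applies.
- Under rule 4 with $\sum_Sk_j=N$, every $j\in S$ has $\lambda_j\ge(k_j-3)h$. Proposition 2(b) bounds the throughput below by $(1-p(r))(N-3n)h=(1-\varepsilon)(1-p(r))Z$.
- Under rule 4 with $\sum_Sk_j<N$, every open site of the leader has $\mu_j\ge a_j+\lambda_j/r$. Propositions 2(a) and 1 give $\sum_{j\in J_1}\lambda_j\ge A(a)\ge Z$. Apply Proposition 2(b) with $s=\lambda_j$ at each site.

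*Number of steps.* For $j\in S$ and $3\le m<N$, let

$$\Delta_{jm}(s)=\delta(s,\mu_j(m))-\delta(s,\mu_j(m+1))\ge0.$$

Write $\mu<\mu'$ for these two rates. They lie in $[h,Qh]$, where $Q=(8/\eta+2)N$, and $\mu'-\mu\ge h$.

Let $s\in[h,Z]$. Since $W\ge1$ is increasing, the two waiting times differ by at least $1/\mu-1/\mu'\ge1/(hQ^2)$. The reciprocals of the two balking probabilities are at most $(K+1)Q^K$, and they differ by at least $(\mu'-\mu)/s\ge1/Q$. With $L=(K+1)^2Q^{2K+1}$, we obtain

$$\Delta_{jm}(s)\ge(\alpha/h+\beta)/L\qquad(h\le s\le Z).\tag{6}$$

Let $F(x,k)$ be the function (2) for the rates defined by $k$, plus the term

$$\sum_{j\in S}\ \sum_{m=3}^{k_j-1}\int_0^{(m-1)h}\Delta_{jm}(s)\,ds.$$

The potential $\Psi(k)=\min_xF(x,k)$ is attained at the equilibrium flow. Keep this flow fixed. Rules 3 and 2 then lower $F$ by, respectively,

$$\int_{(k_j-1)h}^{\lambda_j}\Delta_{j,k_j}(s)\,ds\qquad\text{and}\qquad\int_{\lambda_j}^{(k_j-2)h}\Delta_{j,k_j-1}(s)\,ds.$$

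Each range of integration contains a subinterval of $[h,Z]$ of length $h$; for rule 2, note that $k_j\ge4$. By (6), each step lowers $\Psi$ by at least $h(\alpha/h+\beta)/L$.

Let $k^0$ be the initial state, $k$ a state where rule 1 does not apply, and $x$ the equilibrium flow of $k$. Then

$$\Psi(k^0)-\Psi(k)\le F(x,k^0)-F(x,k)\le\sum_{j\in S}\int_0^{\lambda_j}\delta(s,\mu_j(3))\,ds\le nZK(\alpha/h+\beta).$$

There are therefore at most $nNKL+1$ steps. □

**Proof of Theorem 1.** By substitution and the monotonicity of $\tau$, each facility of an optimal design has throughput at most $V_1$. So $V_1\le\mathrm{OPT}\le nV_1$, and some trial value satisfies $(1-\varepsilon)\mathrm{OPT}\le V\le\mathrm{OPT}$.

For this $V$, Proposition 3 gives $C>c_f$ and $A^*\ge V$. By Proposition 5, with probability at least $1-e^{-2}>3/4$ we obtain $A(a)\ge(1-6\varepsilon)V/2\ge Z$. Proposition 6 then gives throughput at least

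$$(1-\varepsilon)(1-6\varepsilon)\gamma_KV\ge(1-8\varepsilon)\gamma_K\mathrm{OPT}.$$

For every trial value, $a$ is either a single site of cost $C$ or a design of cost at most $(1-\eta/4)C$. The final cost is thus at most $C+Z/r\le B$. Rescaling $\varepsilon$ gives the stated ratio.

*Precision.* Exact loads are not needed. For the correct $V$, both $U\ge\mathrm{OPT}/n$ and $h$ are at least $\mathrm{OPT}/\mathrm{poly}(n)$.

- In the first phase, an error of $\varepsilon U/M$ per load changes each $\langle v^t,z\rangle$, $z\in X$, by at most $\varepsilon U$. Iterates and probabilities can be rounded to polynomially many digits.
- In the second phase with finite $K$, use upper estimates of the loads, accurate to $h/2$. When rules 1 and 3 find no overloaded site, the inequalities $\lambda_j<Z$ and $\lambda_j\le k_jh$ remain valid. The decrease of $\Psi$ per step is at worst halved, and the throughput bound drops by at most $nh/2$.
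- For $K=\infty$, and in the test $A(a)\ge Z$, use lower estimates and reduce $Z$ by a factor $1-O(\varepsilon)$.

These changes cost $O(\varepsilon)\mathrm{OPT}$ and preserve the budget. The number of digits needed is polynomial in the input length and $\log(2+1/\mathrm{OPT})$.

*The constants.* Direct computation gives $\gamma_2=2/9$ and $\gamma_\infty=1/2$. For finite $K\ge3$, we have $\gamma_K=(1-p(r))/2$ with $p(r)\le p(1)\le1/4$. Also

$$p(r)\le r^K=2^{-K}\Big(\frac{K+1}{K-1}\Big)^K\le8\cdot2^{-K},$$

since $\big(\frac{K+1}{K-1}\big)^K$ decreases with $K$. □

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Fix an integer $R\ge2$ and let $\omega=1/R$.

*Label Cover.* An instance is a biregular bipartite graph $(\mathcal V,\mathcal U,\mathcal E)$ with alphabets $\Sigma_{\mathcal V},\Sigma_{\mathcal U}$ and maps $\pi_e:\Sigma_{\mathcal V}\to\Sigma_{\mathcal U}$. A labelling satisfies $e=(v,u)$ if $\pi_e$ maps the label of $v$ to that of $u$. The *value* is the largest fraction of edges that a labelling satisfies. For every $\nu>0$, there are fixed alphabets for which it is NP-hard to distinguish value 1 from value at most $\nu$ [Raz, 1998, Feige, 1998]. We take $\nu=\omega^8$.

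For $f:\mathcal V\to\mathbb R$, let $\bar f(u)$ be the average of $f(v)$ over the edges $(v,u)$ at $u$. Allowing parallel edges, we may assume that, for all $f$,

$$\operatorname{Var}\bar f\le\omega^4\operatorname{Var}f.\tag{7}$$

To see this, replace $\mathcal V$ by $\mathcal V^m$ and $\Sigma_{\mathcal V}$ by $\Sigma_{\mathcal V}^m$, with $m=R^4$. For each coordinate $i$ and old edge $e=(v_i,u)$, join $(v_1,\dots,v_m)$ to $u$ and apply $\pi_e$ to the $i$-th label. Biregularity and value 1 are preserved. The value does not increase, since fixing $i$ and the other coordinates leaves a copy of the old instance.

Now let $f$ have mean zero on $\mathcal V^m$, and put $f_i(v)=\mathbb E[f\mid v_i=v]$. Then $\bar f(u)$ is the average of $f_i(v)$ over $i$ and the old neighbours $v$ of $u$. The functions $f_i(v_i)$ are projections of $f$ on mutually orthogonal subspaces. The inequalities of Jensen and Bessel give

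$$\mathbb E\bar f^2\le\frac1m\sum_i\mathbb Ef_i^2\le\frac1m\mathbb Ef^2,$$

which is (7).

*The location instance.* A *district* is a pair $(u,\chi)$ with $u\in\mathcal U$ and $\chi:\Sigma_{\mathcal U}\to\{1,\dots,R\}$. It has one competing facility, of rate 2, and one demand node $(u,\chi,e)$ for each edge $e$ at $u$. These nodes share a unit demand equally. Let $H$ be the number of districts, which is also the total demand.

The candidate sites are the pairs $(v,l)\in\mathcal V\times\Sigma_{\mathcal V}$. Site $(v,l)$ *covers* node $(u,\chi,e)$ if $v$ is an end of $e$ and $\chi(\pi_e(l))=1$. Put $\Gamma(\lambda)=\delta(\lambda,2)$, $t_0=\Gamma(1-\omega)$, and

$$\kappa=\min\{\Gamma(0),\ t_0-\Gamma(1-\omega-\omega^2),\ \Gamma(1-\omega+\omega^2)-t_0\}>0.$$

A node has travel time $t_0$ to the competitor in its own district and to the sites that cover it. All other travel times are $2t_0$. Below we subtract $t_0$ from all travel times, which does not affect (1).

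Choose an integer $\bar\mu=O(H)$ with $\delta(H,\bar\mu)\le\kappa/2$ and $p(H/\bar\mu)\le\omega$. Set $c_f=|\mathcal V|\bar\mu+1$ and $B=|\mathcal V|(c_f+\bar\mu)$, so that at most $|\mathcal V|$ sites can be opened. Choose an integer $\theta=O(\log|J|)$ with $|J|e^{-\theta\kappa/2}\le\omega^2$. The instance has polynomial size and satisfies Assumption 1.

*Value 1.* Open the sites of a satisfying labelling, each with rate $\bar\mu$. Every node then has a leader facility of disutility at most $t_0+\kappa/2$, and at most $\kappa/2$ if an open site covers it.

Consider the competitor of district $(u,\chi)$, with load $\lambda$. For nodes of other districts, its disutility is at least $t_0+\kappa$. If its own nodes also have an alternative that is better by $\kappa/2$, then $\lambda\le He^{-\theta\kappa/2}\le\omega^2$.

This happens when $\chi$ maps the label of $u$ to 1, as it does in a fraction $\omega$ of the districts: all nodes of the district are then covered, and $\Gamma(\lambda)\ge\kappa$. It would also happen if $\lambda>1-\omega+\omega^2$, since then $\Gamma(\lambda)\ge t_0+\kappa$. That is contradictory, so $\lambda\le1-\omega+\omega^2$ in every district.

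The competitor's average load is thus at most $(1-\omega)^2+\omega^2$. The leader receives at least $2\omega(1-\omega)H$ arrivals and loses at most a fraction $\omega$ of them. Hence

$$\mathrm{OPT}\ge2\omega(1-\omega)^2H.\tag{8}$$

*Value at most $\omega^8$.* Take any feasible design. In a given district, let $Y$ be the demand covered by open sites and $\lambda$ the competitor's load.

If $\lambda<1-\omega-\omega^2$, then $\Gamma(\lambda)\le t_0-\kappa$, while every other facility has disutility at least $t_0$ for an uncovered node of the district. Such a node chooses its own competitor with probability at least $1-\omega^2$, so $\lambda\ge1-Y-\omega^2$. In all cases,

$$1-\lambda\le\omega+\omega^2+(Y-\omega)_+.\tag{9}$$

We now bound the mean of $(Y-\omega)_+$ over a uniformly random district. Let $L_v$ be the list of labels opened at $v$. These lists have average length at most 1. Empty every list longer than $R^2$. This affects at most a fraction $\omega^2$ of the edges, so the new covered demand $Y'\le Y$ satisfies $\mathbb E(Y-Y')\le\omega^2$.

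Let $f(v)=|L_v|$ for the new lists. Then $\mathbb Ef\le1$ and $\operatorname{Var}f\le R^2$, so (7) gives $\mathbb E(\bar f-1)_+\le\omega$. For fixed $u$, a union bound gives $\mathbb E_\chi Y'\le\omega\bar f(u)$.

Say that two edges $e=(v,u)$ and $e'=(v',u)$ *collide* if $\pi_e(L_v)\cap\pi_{e'}(L_{v'})\ne\emptyset$. If they do not collide, their nodes are covered independently as $\chi$ varies. So $\operatorname{Var}_\chi Y'$ is at most the probability that two independent random edges at $u$ collide.

Let $\zeta$ be the mean of this probability over $u$. Label each $v$ by a random element of $L_v$. Independently, label each $u$ by choosing a random edge $e'=(v',u)$ and applying $\pi_{e'}$ to a random element of $L_{v'}$. Use arbitrary labels when lists are empty. This satisfies at least a fraction $\zeta/R^4$ of the edges in expectation. Therefore $\zeta\le\omega^4$, and $\mathbb E|Y'-\mathbb E_\chi Y'|\le\omega^2$.

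Altogether,

$$\mathbb E(Y-\omega)_+\le\mathbb E(Y-Y')+\mathbb E|Y'-\mathbb E_\chi Y'|+\omega\,\mathbb E(\bar f-1)_+\le3\omega^2.$$

The leader's total load is the sum of $1-\lambda$ over the districts. By (9),

$$\mathrm{OPT}\le\omega(1+4\omega)H.\tag{10}$$

The ratio of the bounds in (10) and (8) is $(1+4\omega)/(2(1-\omega)^2)$, which is below $1/2+\varepsilon$ for large $R$. □

**Proof of Theorem 3.** Let $G$ be a graph with $m$ vertices and independence number $\iota$. For each vertex $v$ and each $l\le m$, create a site $(v,l)$ and a node $(v,l)$ of unit demand. Thus $n=m^2$. Add one competing facility of rate 1.

Node $(v,l)$ ranks first all the sites of neighbours of $v$, in a fixed global order. Next comes its own site, then the competitor, then the remaining sites. The travel time to a facility is $\alpha K+\beta+1$ times its rank.

Delays never exceed $\alpha K+\beta$, so a node's best-ranked open facility is better than every other by at least 1. Choose $\theta$ with $n|J|e^{-\theta}\le1/2$. Then at most $1/2$ unit of demand, in total, goes to a facility that is not the best-ranked open one.

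Open all sites of a maximum independent set. Each has load at least $1/2$, hence throughput at least $\tau(1/2,1)\ge1/3$. The optimum is thus at least $m\iota/3$.

Conversely, take any design, and count the leader's facilities that are best-ranked for some node. If a neighbour of $v$ has an open site, all nodes of $v$ have the same best facility. This accounts for at most $m$ facilities. Every other counted facility belongs to a vertex that has an open site while none of its neighbours does. Such vertices form an independent set, so they account for at most $m\iota$ facilities. Each facility has throughput at most 1, so the total is at most $m\iota+m+1/2\le3m\iota$.

The optimum therefore determines $\iota$ within a constant factor. Approximating $\iota$ within $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [Zuckerman, 2007]. Since $n^{1/2-\varepsilon}=m^{1-2\varepsilon}$, the theorem follows. □
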